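# Image Inpainting with Infinite Width Neural Networks at High Resolution: A Closed Form, Singular Coordinates, and Sharp Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Inpainting with an infinitely wide encoder–decoder network is kernel regression with a convolutional neural tangent kernel (CNTK) on pixel coordinates. We ask which continuum problem this method discretizes. We show that, as the resolution and the number of upsampling layers grow together, the normalized CNTK converges uniformly to an explicit kernel that is shift invariant after a change of coordinates. The change of coordinates is the identity if some decoder filter has even size. If all sizes are odd, it is a singular function, given for 3×3 filters by Stern's diatomic sequence. In that case the CNTK norm of every nonconstant Lipschitz image diverges. We identify the limiting function space as a Sobolev space of mixed smoothness and determine the limits of the inpainted images. Finally, we prove that exact CNTK interpolation carries a horizontal or vertical edge through a small hole with one-pixel sharpness.

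## 1 Introduction

Image inpainting is the problem of imputing an image $Y$ from its values on a set $S$ of pixels. Untrained convolutional networks are effective for this task [2]. Radhakrishnan, Stefanakis, Belkin and Uhler [1] replaced such networks by their infinite width limit, which gives the imputation
$$\hat Y=\arg\min\{\|f\|: f=Y\text{ on }S\}.\tag{1}$$
Here $\|\cdot\|$ is the norm of the reproducing kernel Hilbert space (RKHS) of the CNTK. They computed this kernel by a layer-by-layer recursion and found that it outperforms biharmonic inpainting on large holes. They also observed that its level sets resemble balls of several different norms.

It is noted in [1] that the number of downsampling layers must grow with the logarithm of the size of the hole in pixels. Recording the same scene at higher resolution therefore calls for a deeper network. Biharmonic inpainting approaches a fixed boundary value problem as the resolution grows. *What does CNTK inpainting approach?*

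#### A Closed Form in Hidden Coordinates

One might expect a trivial answer. For fully connected ReLU networks of growing depth, the normalized tangent kernel tends to $1$ on the diagonal and $1/4$ elsewhere [4, 5]. We show that upsampling prevents this collapse. The limit is a continuous kernel with a closed form (Theorem 1), and its level sets pass from the $\ell_1$ ball to the $\ell_\infty$ ball. Whether it is shift invariant depends only on the parity of the filter sizes (Theorem 2).

#### Consequences for Inpainting

We determine the RKHS of the limit (Theorem 3) and the limits of the imputations (Theorem 4). With odd filters, the RKHS contains no nonconstant Lipschitz image, and regularized imputations converge to functions whose gradient vanishes almost everywhere. For all filter sizes, the solution of Eq. (1) continues a sharp axis-parallel edge through a small hole (Theorem 5). A biharmonic function cannot do so, since it is smooth inside the hole.

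#### Relation to Prior Work

Shift invariance of the CNTK is proved in [1] for networks without upsampling. Upsampling is known to break it [6, 7] and to leak absolute position [8]. A divisibility condition on filter sizes, similar to our parity condition, is familiar for transposed convolutions [9].

The closest large depth result is [10]. It treats transposed convolutions in the ordered and chaotic phases and obtains checkerboard and Kronecker kernels. The networks of [1] lie on the boundary between these phases. A preference for smooth images is proved in [11] for two-layer generators with a fixed filter. To our knowledge, no continuum limit was known for the kernels of [1].

Our main tool is an exact representation of the CNTK by random partitions. It combines the branching process view of compositional kernels [12, 13] with random binning [14]. The measure that arises for 3×3 filters was constructed, and shown to be singular, by Baake and Coons [15] in a number-theoretic setting.

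## 2 The CNTK at High Resolution

We consider networks of the type used for large hole inpainting in [1]. Convolutions have circular padding and no bias. The activation is $\phi(x)=\max(x,\alpha x)$ with $0\le\alpha<1$.

**Definition (Architecture).** Fix integers $b\ge2$, $r\ge1$, $q_1\ge2$ and $q_2,\dots,q_r\ge1$, and a real number $\lambda>0$. The network with $s$ stages acts on $N\times N$ images, where $N=b2^s$.

- The encoder consists of $L$ convolutions, each followed by $\phi$. Of these, $s$ have stride 2, so the encoder ends in a $b\times b$ bottleneck.
- Each of the $s$ decoder stages applies nearest neighbor upsampling by 2, and then convolutions of sizes $q_1,\dots,q_r$, each followed by $\phi$.
- A $1\times1$ convolution produces the output.

We assume $rs=\lambda L+O(1)$, so a symmetric network has $\lambda=1$. We call the architecture *even* if some $q_k$ is even, and *odd* otherwise.

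The input is the i.i.d. feature prior of [1] with infinitely many channels. After scaling, its Gram matrix equals $1$ on the diagonal and a constant $\rho\in[0,1)$ elsewhere. The CNTK is computed by starting two kernels $\Sigma,\Theta$ at this matrix and applying the following rules [1, 3].

- A $q\times q$ convolution replaces each kernel $M(x,y)$ by the average of $M(x+a,y+a)$ over $a\in I_q^2$. Here $I_q$ is a fixed set of $q$ consecutive integers, centered when $q$ is odd.
- Downsampling replaces it by $M(2x,2y)$, and upsampling by $M(\lfloor x/2\rfloor,\lfloor y/2\rfloor)$.
- An activation acts entrywise through the dual activation $\check\phi$:
$$(\Sigma,\Theta)\mapsto\big(\check\phi(\Sigma),\ \check\phi(\Sigma)+\check\phi'(\Sigma)\,\Theta\big).\tag{2}$$

Let $K_s=\Theta/(L+rs+1)$ be the output kernel, normalized to have unit diagonal, and let $\|\cdot\|_s$ be its RKHS norm. We place pixel $(i,j)$ at the point $(i,j)/2^s$ of $\mathbb T^2$, where $\mathbb T=\mathbb R/b\mathbb Z$. Thus a bottleneck pixel has side $1$.

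**Definition (Decoder coordinate).** Let $a_1,a_2,\dots$ be independent, each distributed as a sum of independent uniform elements of $I_{q_1},\dots,I_{q_r}$. Put $\xi_l=\sum_{k\le l}2^{-k}a_k$ for $l\le\infty$, and
$$F_l(x)=\mathbb P\big(-\xi_l\in(0,x]+\mathbb Z\big)\quad(0\le x\le1),\qquad F_l(x+1)=F_l(x)+1 .$$
We write $F=F_\infty$, $u_i=F_s(i/2^s)$ and $\mu_i=u_{i+1}-u_i$. On $\mathbb T^2$, the maps $F_l$ act coordinatewise.

Let $T(h)=\max(1-|h|,0)$, where $|h|$ is the distance to $0$ in $\mathbb T$. The following theorem (proof in Appendix B) gives the limit.

**Theorem 1.** *Uniformly over pairs of pixels, $K_s(x,y)=K(x,y)+O(s^{-1}\log s)$, where*
$$K(x,y)=\Psi\Big(\sqrt{1-T\big(F(x_1)-F(y_1)\big)\,T\big(F(x_2)-F(y_2)\big)}\Big),$$
$$\Psi(t)=\frac{1-\frac34t^2+\int_0^\lambda(1+zt)^3\,dz}{(1+\lambda)(1+\lambda t)^3}.$$
*For a symmetric network, $\Psi(t)=\dfrac{8+6t+t^2+t^3}{8(1+t)^3}$.*

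The limit does not depend on $\rho$, on $\alpha$, or on the filter sizes of the encoder.

### Level Sets Interpolate between Two Norms

In the coordinates $h=F(y)-F(x)$, the nontrivial superlevel sets of $K(x,\cdot)$ are $\{T(h_1)T(h_2)\ge c\}$ with $0<c<1$. As $c\to1$, they are asymptotic to the $\ell_1$ balls $|h_1|+|h_2|\le1-c$. As $c\to0$, they fill the unit $\ell_\infty$ ball. In between, they are bounded by four hyperbolic arcs. This matches the progression of shapes in the last figure of [1].

### Filter Parity Determines Shift Invariance

**Theorem 2.** *The map $F$ is a homeomorphism of $\mathbb T$. For even architectures, $F(x)=x$ and $\mu_i=2^{-s}$, and $K$ is shift invariant. For odd architectures, $F'=0$ almost everywhere, and $K$ is not shift invariant.*

The proof is in Appendix B.

*Example.* Suppose each stage has one 3×3 convolution, followed by any fixed number of 1×1 convolutions. Stern's sequence is defined by $\mathrm{st}(1)=1$, $\mathrm{st}(2n)=\mathrm{st}(n)$ and $\mathrm{st}(2n+1)=\mathrm{st}(n)+\mathrm{st}(n+1)$. Eq. (5) in Appendix A becomes this recursion divided by 3, so
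$$\mu_{i-1}=3^{-s}\,\mathrm{st}(2^s+i),\qquad0\le i\le2^s .$$
With six stages, the distance between adjacent columns in the decoder coordinate already varies from $1/729$ to $21/729$.

## 3 Image Inpainting with the Limiting CNTK

### The Limiting Function Space

Write $\langle t\rangle=1+|t|$. Let $\mathcal G$ be the space of functions $g$ on $\mathbb T^2$ with
$$\sum_{\omega\in(2\pi/b)\mathbb Z^2}W(\omega)|\hat g(\omega)|^2<\infty,\qquad W(\omega)=\langle\omega_1\rangle^2\langle\omega_2\rangle^{1/2}+\langle\omega_1\rangle^{1/2}\langle\omega_2\rangle^2 .$$
Oscillation along a diagonal costs $|\omega|^{5/2}$, while oscillation along an axis costs only $|\omega|^2$. Biharmonic inpainting charges $|\omega|^4$ in every direction.

**Theorem 3.** *The RKHS of $K$ is $\mathcal H=\{g\circ F:g\in\mathcal G\}$, and $\|g\circ F\|_{\mathcal H}^2\asymp\sum_\omega W(\omega)|\hat g(\omega)|^2$. Moreover:*

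*(a) For even architectures, $\|Y\|_s\to\|Y\|_{\mathcal H}<\infty$ for every $Y\in C^\infty(\mathbb T^2)$.*

*(b) For odd architectures, every nonconstant Lipschitz image $Y$ lies outside $\mathcal H$, and $\|Y\|_s\to\infty$.*

### Convergence of the Imputations

**Theorem 4.** *(a) Let the hole $\Omega\subset\mathbb T^2$ be an open axis-parallel rectangle with sides less than $b$, or a $C^1$ domain. Let $g\in C^\infty(\mathbb T^2)$, and observe $g\circ F_s$ at the pixels outside $\Omega$. Then the solutions of Eq. (1) converge uniformly to*
$$\arg\min\{\|f\|_{\mathcal H}:f=g\circ F\text{ outside }\Omega\}.$$

*(b) Let $Y$ and the indicator of $S\subset\mathbb T^2$ be Riemann integrable, and let $\zeta>0$. The minimizers of*
$$4^{-s}\sum_{\text{pixels }x\in S}(f(x)-Y(x))^2+\zeta\|f\|_s^2$$
*converge uniformly to the minimizer $f_\zeta$ of $\int_S(f-Y)^2+\zeta\|f\|_{\mathcal H}^2$. For odd architectures, $\nabla f_\zeta=0$ almost everywhere, although $f_\zeta$ is nonconstant unless $Y=0$ almost everywhere on $S$.*

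For even architectures, part (a) covers every smooth image. Both theorems are proved in Appendix D.

## 4 Edge Continuation with the CNTK

We now consider a smooth image with a vertical edge. Fix $M>0$ and $g\in C^\infty(\mathbb T^2)$. For each $s$, let $i_0$ be any column and let
$$Y(i,j)=\sigma(i)+g(i/2^s,j/2^s).$$
We assume that $|\sigma|\le M$, that $\sigma(i_0+1)-\sigma(i_0)=1$, and that $|\sigma(i+1)-\sigma(i)|\le M2^{-s}$ for every other $i\in\mathbb Z/N\mathbb Z$.

**Theorem 5.** *Let $J$ be any set of rows with $\delta=\sum_{j\in J}\mu_j\le1$, and let any set of pixels in these rows be missing. For even and odd architectures alike, the solution of Eq. (1) satisfies*
$$\sum_{j\in J}\mu_j\,\big|\hat Y(i_0+1,j)-\hat Y(i_0,j)-1\big|\le C\delta^{3/2}+o(1)\qquad(s\to\infty).$$
*The constant $C$ does not depend on the image or the hole. The term $o(1)$ is uniform in $i_0$, $\sigma$, $J$ and the set of missing pixels.*

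For fixed $\delta$, the jump between two adjacent columns inside the hole is therefore $1+O(\sqrt\delta)$ on average, even though the height of the hole in pixels tends to infinity. By symmetry, the same holds for horizontal edges.

The proof (Appendix E) also identifies the mechanism. The value $K_s(x,y)$ is the probability that $x$ and $y$ lie in the same cell of a random partition by horizontal and vertical lines. Jumps across the same vertical line are thus strongly correlated, and the observed rows predict the jump in the missing ones.

## 5 Discussion

We identified the continuum problem behind CNTK inpainting. It has three notable features.

- **Explicit.** The kernel depends only on the depth ratio $\lambda$ and the coordinate $F$.
- **Sensitive to parity.** Odd filters make $F$ singular. One even filter per stage removes this effect.
- **Axis-aligned.** Axis-parallel oscillations are cheaper than oblique ones, and axis-parallel edges pass through small holes.

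#### Limitations and Future Directions

Our results are asymptotic, and the proved rate is only logarithmic in the resolution. We have not measured the accuracy of the limit at practical sizes. We do not treat bilinear upsampling, skip connections, normalization layers or oblique edges. For odd architectures, Theorem 4(a) requires smoothness in the decoder coordinate. Whether exact interpolation also converges for images that are smooth in the usual coordinates remains open.

## References

[1] A. Radhakrishnan, G. Stefanakis, M. Belkin, C. Uhler. Simple, fast, and flexible framework for matrix completion with infinite width neural networks. arXiv:2108.00131.

[2] D. Ulyanov, A. Vedaldi, V. Lempitsky. Deep image prior. CVPR, 2018.

[3] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.

[4] S. Hayou, A. Doucet, J. Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.

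[5] K. Huang, Y. Wang, M. Tao, T. Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. NeurIPS, 2020.

[6] Z. Cheng, M. Gadelha, S. Maji, D. Sheldon. A Bayesian perspective on the deep image prior. CVPR, 2019.

[7] C. Lu, R. Turner, Y. Li, N. Kushman. Interpreting spatially infinite generative models. arXiv:2007.12411.

[8] T. Karras et al. Alias-free generative adversarial networks. NeurIPS, 2021.

[9] A. Odena, V. Dumoulin, C. Olah. Deconvolution and checkerboard artifacts. Distill, 2016.

[10] A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.

[11] R. Heckel, M. Soltanolkotabi. Compressive sensing with un-trained neural networks: gradient descent finds the smoothest approximation. arXiv:2005.03991.

[12] T. Liang, H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767.

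[13] A. Daniely, R. Frostig, V. Gupta, Y. Singer. Random features for compositional kernels. Preprint, 2017.

[14] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[15] M. Baake, M. Coons. A natural probability measure derived from Stern's diatomic sequence. arXiv:1706.00187.

[16] Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.

[17] B. Jessen, A. Wintner. Distribution functions and the Riemann zeta function. Trans. Amer. Math. Soc. 38, 1935.

[18] P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. SIAM J. Discrete Math. 3, 1990.

# Appendix

Throughout, $s$ is large, and $C,c>0$ denote constants independent of $s$. We set $m=\lceil200\log_2s\rceil$ and $\eta=s^{-100}$, so that $(2/3)^m\le\eta$.

## A Preliminaries on the CNTK Recursion

**Activations.** Let $\gamma=(1-\alpha)^2/(1+\alpha^2)$ and $\theta=\arccos z$. The arc-cosine formula [16] gives
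$$\check\phi(z)=z+\tfrac\gamma\pi(\sin\theta-\theta\cos\theta),\qquad\check\phi'(z)=1-\tfrac\gamma\pi\theta .$$
Both are probability generating functions, by the power series of $\arcsin$. For $\Sigma\in[0,1]$, put $v=\frac\gamma{3\pi}\sqrt{2(1-\Sigma)}$, and let $v^+$ be the corresponding value for $\check\phi(\Sigma)$. Taylor expansion gives
$$v^+=v-v^2+O(v^3),\qquad\check\phi'(\Sigma)=1-3v+O(v^3),\qquad\check\phi(\Sigma)=1-O(v^2).\tag{3}$$
In particular, $1/v^+=1/v+1+O(v)$. Part (a) of the next lemma is the known large depth behavior [4, 5].

**Lemma 1.** *(a) At the bottleneck, $(\Sigma,\Theta)$ equals $(1,L+1)$ on the diagonal. Elsewhere it has the constant value $(1-\varepsilon,\ L/4+O(\log L))$, where $\varepsilon\asymp L^{-2}$.*

*(b) Let $t\in[0,1]$ and $k\in[0,2]$. Apply the map (2) to the pair of numbers $(1-\varepsilon t^2,kL)$ a total of $\lambda L+O(\log L)$ times. Then, uniformly in $t$ and $k$,*
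$$\frac\Theta L=\Phi(t,k)+O\Big(\frac{\log L}L\Big),\qquad\Phi(t,k)=\frac{k+\int_0^\lambda(1+zt)^3dz}{(1+\lambda t)^3}.$$

*Proof.* (a) Convolution and downsampling preserve the two values of a kernel that is constant on the diagonal and constant off it. Off the diagonal, $v_\ell$ decreases to $0$, because $z<\check\phi(z)<1$ on $[0,1)$. Hence $1/v_\ell=\ell+O(\log\ell)$. By (3), the quantity $y_\ell=\Theta_\ell-1/(4v_\ell)$ satisfies $y_{\ell+1}=\check\phi'(\Sigma_\ell)y_\ell+O(v_\ell)$. Since $0\le\check\phi'\le1$, we get $y_L=O(\log L)$.

(b) Now $v_0=t/(L+O(\log L))$. For $t>0$ and $\ell=O(L)$, we have $1/v_\ell=1/v_0+\ell+O(1)$. Thus $v_\ell=v_0/(1+\ell v_0)+O(L^{-2})$, which also holds for $t=0$. Put $M_\ell=(1+\ell v_0)^3\Theta_\ell$. Since $\Theta_\ell=O(L)$, Eq. (3) gives
$$M_{\ell+1}-M_\ell=(1+\ell v_0)^3+O(1/L).$$
Summing over $\ell$ proves the claim. ∎

**Linear layers.** To *trace* a pixel back to the bottleneck, add a uniform filter offset at each convolution, and halve and round down at each upsampling. Column $i$ is traced to $\lfloor i/2^s+\xi_s\rfloor$ modulo $b$. The *digit* $a_k$ of $\xi_s$ is the total offset in stage $k$, where stage 1 is next to the bottleneck.

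Call the space between columns $i$ and $i+1$ *gap $i$*. The trace *cuts* this gap if it sends the two columns to different places. This has probability $\mu_i$, and the cut gaps form one residue class modulo $2^s$. Since $b\ge2$, columns $i$ and $j$ have the same trace exactly when the shorter arc between them is uncut. This has probability $T(u_i-u_j)$. Rows behave in the same way, independently.

Let $\kappa$ be the kernel obtained from the identity matrix at the bottleneck by applying only the linear layers. It is the probability that two pixels have the same trace. After $l$ stages, it equals $\prod_{p=1,2}T(F_l(x_p)-F_l(y_p))$.

By (3), each decoder activation multiplies $1-\Sigma$ by a factor in $[1-C/L,1]$ and changes $\Theta$ by $O(1)$. The linear layers are averages. Hence, after $\ell$ decoder activations,
$$(1-C/L)^\ell\,\varepsilon(1-\kappa)\le1-\Sigma\le\varepsilon(1-\kappa),\qquad\Theta=L\big(1-\tfrac34(1-\kappa)\big)+O(\ell+\log L).\tag{4}$$

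**Lemma 2.** *Let $k$ be finite and $0\le k\le l\le\infty$.*

*(a) Every half-open arc of length $2^{-k}$ in $\mathbb R/\mathbb Z$ contains $\xi_l$ with probability in $[3^{-k},(2/3)^k]$. For even architectures the probability is $2^{-k}$.*

*(b) Two independent copies of $\xi_l$ lie within $2^{-k}$ of each other modulo 1 with probability at most $3(5/9)^k$.*

*(c) $\sum_i1/\mu_i\le b(9/2)^s$.*

*(d) For every arc $I$ and every $z=O(2^{-k})$, $\mathbb P(\xi_k+z\in I)=\mathbb P(\xi_l\in I)+O((2/3)^k)$. In particular, $\|F_k-F\|_\infty=O((2/3)^k)$.*

*Proof.* The number $|\mathbb E(-1)^{a_1}|$ equals $0$ for even architectures and $1/(q_1\cdots q_r)$ for odd ones. So $p=\mathbb P(a_1\text{ is even})$ lies in $[1/3,2/3]$, and equals $1/2$ in the even case. The law $\pi_k$ of $2^k\xi_k$ modulo $2^k$ satisfies
$$\pi_k(z)=\sum_{a\equiv z\ (\mathrm{mod}\ 2)}\mathbb P(a_1=a)\,\pi_{k-1}\big((z-a)/2\big).\tag{5}$$
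Thus $\pi_k(z)$ is $p$ or $1-p$ times a weighted average of values of $\pi_{k-1}$. Induction gives (a) for $l=k$. Conditioning on the later digits gives (a) in general.

Apply Jensen's inequality to these averages and sum over $z$. This gives
$$\sum\pi_k^2\le\big(p^2+(1-p)^2\big)\sum\pi_{k-1}^2,\qquad\sum\frac1{\pi_k}\le\Big(\frac1p+\frac1{1-p}\Big)\sum\frac1{\pi_{k-1}} .$$
The two factors are at most $5/9$ and $9/2$. This proves (c).

For (b), condition on the later digits. The difference of the two copies of $2^k\xi_k$ must then lie in one of at most three residue classes. By Cauchy–Schwarz, each class has probability at most $\sum\pi_k^2$.

For (d), the two events differ only if $\xi_k$ is within $O(2^{-k})$ of an endpoint of $I$. Now apply (a). ∎

Since $q_1\ge2$, the bounds $3^{-k}$ and $(2/3)^k$ also hold when the last stage is stopped after any of its convolutions.

## B Proofs for the Closed Form

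**Proof of Theorem 1.** Fix pixels $x,y$, and let $D=1-\prod_pT(F(x_p)-F(y_p))$. The output at $(x,y)$ depends only on the values after stage $m$ at pairs $(x',y')$ within $O(2^{-m})$ of $(x,y)$. At all such pairs, $1-\kappa=D+O(\eta)$ by Lemma 2(a,d). By (4), the values there have the form $(1-\varepsilon t^2,kL)$ with
$$t=\sqrt D+O(m/L),\qquad k=1-\tfrac34D+O(m/L).$$

The map (2) is nondecreasing in both arguments, and the linear layers are averages. So the output lies between the results of applying (2) $r(s-m)$ times to the coordinatewise minimum and to the coordinatewise maximum of these values. Since $\Phi$ is Lipschitz, Lemma 1(b) gives
$$K_s(x,y)=\frac{\Phi(\sqrt D,1-\frac34D)}{1+\lambda}+O\Big(\frac{\log s}s\Big).$$
The main term is $\Psi(\sqrt D)$. ∎

**Proof of Theorem 2.** By Lemma 2(a), $F$ is continuous and strictly increasing. The same lemma gives $F(x)=x$ and $\mu_i=2^{-s}$ in the even case.

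For the odd case we follow the argument of [15]. The characteristic function of a uniform element of $I_q$ vanishes at $2\pi t$ only if $qt$ is an integer. For odd $q$, this excludes $t=2^{-k}$ with $k\ge1$. Hence the absolutely convergent product
$$\mathbb Ee^{2\pi\mathrm i\xi_\infty}=\prod_{k\ge1}\mathbb Ee^{2\pi\mathrm i2^{-k}a_1}$$
is nonzero. Since $2\xi_\infty$ and $\xi_\infty$ have the same law modulo 1, the characteristic function takes this same value at every $2\pi2^l$. So the law of $\xi_\infty$ is not absolutely continuous.

An almost surely convergent sum of independent discrete variables is purely discrete, purely singular continuous, or absolutely continuous [17, Theorem 35]. Thus $dF$ is singular, and $F'=0$ almost everywhere.

Finally, $\Psi$ is strictly decreasing on $[0,1]$ by Lemma 4 below. Taking $x_2=y_2$, shift invariance of $K$ would make $F(x+h)-F(x)$ independent of $x$ for $0\le h\le1$. This forces $F(x)=x$. ∎

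## C The CNTK as a Random Partition Kernel

We build a random tree with one level for each decoder activation. Its root is at level $rs$, and level $0$ corresponds to the bottleneck. Vertices have type $\Sigma$ or $\Theta$, and the root has type $\Theta$. Vertices at level $\ell\ge1$ independently produce children at level $\ell-1$.

- A $\Sigma$-vertex has $\Sigma$-children, whose number has generating function $\check\phi$.
- A $\Theta$-vertex reproduces like a $\Sigma$-vertex with probability $1/(L+\ell+1)$. Otherwise it has one $\Theta$-child, together with $\Sigma$-children whose number has generating function $\check\phi'$.

A vertex at level $0$ is declared a *leaf* with probability equal to one minus the off-diagonal bottleneck value of $\Sigma$ or $\Theta/(L+1)$, according to its type. Let $\tau$ consist of the leaves and their ancestors, and let $n$ be the number of leaves.

Each link from level $\ell$ to level $\ell-1$ carries an independent uniform offset of the $\ell$th decoder convolution. The path to a leaf then defines a trace. A gap is *cut* if some leaf cuts it. Let $A_\tau(i,j)$ be the probability, given $\tau$, that every leaf gives columns $i$ and $j$ the same trace. The matrix $A_\tau$ is positive semidefinite, since it is an average of indicators of equivalence relations.

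**Lemma 3.** $K_s=\mathbb E[A_\tau\otimes A_\tau]$.

*Proof.* For a vertex of each type at level $\ell$, consider the probability that all leaves below it give two pixels the same trace. At level $0$, these probabilities are $\Sigma$ and $\Theta/(L+1)$. Passing through a link applies the linear layers, and independent children multiply their probabilities. The reproduction rules therefore give exactly the map (2), written for $\Sigma$ and $\Theta/(L+\ell+1)$. Finally, given $\tau$, the horizontal and vertical offsets are independent. ∎

Call $\tau$ *good* if $n\le s$ and distinct leaves have distinct ancestors at level $rm$. Otherwise call it *bad*. In a good tree, the blocks of first $m$ digits of the leaves are independent of one another and of all later digits.

**Lemma 4.** *We have $\Psi(\sqrt{1-z})=\sum_{k\ge0}c_kz^k$, where $(c_k)$ is a probability distribution with $c_k\sim ck^{-3/2}$. The law of $n$ converges to $(c_k)$ in total variation, and $\mathbb P(\mathrm{bad})\to0$.*

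*Proof.* The value $\mathbb Ez^n$ is the normalized result of iterating (2) from
$$\big(1-\varepsilon(1-z),\ L(1-\tfrac34(1-z))+O(\log L)\big).$$
By Lemma 1(b), it tends to $h(z)=\Psi(\sqrt{1-z})$ on $[0,1]$. Since $h$ is continuous and $h(1)=1$, the continuity theorem for generating functions gives the convergence of the laws.

The function $h$ is analytic on $\mathbb C\setminus[1,\infty)$. As $z\to1$,
$$h(z)=1-\beta\sqrt{1-z}+O(|1-z|),\qquad\beta=\frac{3\lambda(2+\lambda)}{2(1+\lambda)} .$$
For any function with these two properties, the transfer theorem [18] gives $c_k\sim\beta k^{-3/2}/(2\sqrt\pi)$.

It follows that $\mathbb P(n>s)\to0$. It remains to show that, with probability tending to one, no vertex at level $rm$ has two leaves below it.

A $\Sigma$-vertex at that level has $\varepsilon$ leaves on average, since $\check\phi'(1)=1$. By (3), it has at least one with probability $\varepsilon(1-O(m/L))$. So it has at least two with probability $O(\varepsilon m/L)$.

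A $\Theta$-vertex at that level can have two leaves only if one of at most $rm$ groups of $\Sigma$-children along its line of $\Theta$-vertices produces a leaf. Each group does so with probability $O(1/L)$, by (3). So this event has probability $O(m/L)$.

The probability that no vertex at level $rm$ has two leaves is obtained by iterating (2) from the complements of these two probabilities. This is Lemma 1(b) with $t=O(\sqrt{m/L})$ and $k=1+O(m/L)$. The result tends to $\Phi(0,1)/(1+\lambda)=1$. ∎

For $\omega\in(2\pi/b)\mathbb Z$, let $\hat T_n(\omega)=\int_{\mathbb T}T(h)^ne^{-\mathrm i\omega h}dh$, with $T^0=1$. Then $\hat T_0(\omega)=b\mathbf 1_{\omega=0}$ and $0\le\hat T_1(\omega)\le C\langle\omega\rangle^{-2}$. Also $\hat T_n(0)=2/(n+1)$ for $n\ge1$. For $n\ge2$, two integrations by parts give
$$\hat T_n(\omega)=\frac{2n}{\omega^2}\int_0^1(n-1)(1-h)^{n-2}(1-\cos\omega h)\,dh\asymp\frac n{n^2+\omega^2}.\tag{6}$$
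For the upper bound, use $1-\cos x\le\min(2,x^2/2)$. For the lower bound, use $(n-1)(1-h)^{n-2}\ge n/e$ on $[0,1/n]$.

For a function $f$ on the columns, define
$$\|f\|_V=\|f\|_\infty+\Big(\sum_i\frac{|f(i+1)-f(i)|^2}{\mu_i}\Big)^{1/2}.$$

**Lemma 5.** *$K_s$ is positive definite, and $\|f\otimes f'\|_s\le Cs^{5/2}\|f\|_V\|f'\|_V$.*

*Proof.* Differentiating the generating function at $0$ shows that a $\Sigma$-vertex has exactly one leaf with probability at least $\varepsilon\,\check\phi'(1-\varepsilon)^{rs}\ge c\varepsilon$. Also $\check\phi''(0)>0$. So with probability at least $cs^{-5}$, the root has exactly two children, each with exactly one leaf.

The two traces are then independent, and $A_\tau$ equals the matrix $A=(T(u_i-u_j)^2)$. Hence $K_s\succeq cs^{-5}A\otimes A$. By (6), the RKHS of $T^2$ is $H^1(\mathbb T)$. Piecewise linear interpolation at the points $u_i$ shows that the RKHS norm of $A$ is at most $C\|\cdot\|_V$. ∎

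Write $e_\omega(i)=e^{\mathrm i\omega u_i}$, so that $\|e_\omega\|_V\le C\langle\omega\rangle$. Products of vectors, such as $\mu e_\omega$, are taken entrywise.

**Lemma 6.** *If $\tau$ is good and $|\omega|\le s$, then $\|A_\tau(\mu e_\omega)-\hat T_n(\omega)e_\omega\|_V\le Cs^2\eta$.*

*Proof.* All probabilities are conditional on $\tau$. Let $A_n=(T(u_i-u_j)^n)$, which is the matrix for $n$ independent traces. Given all digits after the $m$th, the leaves are independent. Lemma 2(d) then gives $A_\tau=A_n+O(n\eta)$ entrywise.

Next, let $I_+$ be the arc of gaps from column $i+1$ forward to column $j$. Let $I_-$ be the arc from column $j$ forward to column $i$. Then
$$A_\tau(i+1,j)-A_\tau(i,j)=\mathbb P(i\text{ cut},\ I_+\text{ uncut})-\mathbb P(i\text{ cut},\ I_-\text{ uncut}).$$
Two given leaves both cut $i$ with probability at most $\eta\mu_i$. A leaf that cuts $i$ misses $I_\pm$ exactly when $|I_\pm|<2^s$. The Bonferroni inequalities and the same conditioning give
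$$\mathbb P(i\text{ cut},\ I_\pm\text{ uncut})=n\mu_i\mathbf 1_{|I_\pm|<2^s}\big(1-\mu(I_\pm)\big)^{n-1}+O(n^2\eta\mu_i).$$
Independent traces satisfy the same formula. Hence every column of $A_\tau-A_n$ has $V$-norm $O(n^2\eta)$. The same bound holds for $(A_\tau-A_n)(\mu e_\omega)$, since $\sum\mu_j=b$.

Finally, $\sum_jT(u-u_j)^ne^{\mathrm i\omega u_j}\mu_j$ and its derivative in $u$ are Riemann sums for $\hat T_n(\omega)e^{\mathrm i\omega u}$ and its derivative. The mesh is at most $\eta$, and the integrands have total variation $O(s^2)$. So the error has supremum and Lipschitz constant $O(s^2\eta)$, which bounds its $V$-norm. ∎

We split $K_s=K^{\rm good}+K^{\rm bad}$ according to the tree in Lemma 3. We will repeatedly use the elementary fact that
$$\|Mw\|_s^2\le\langle w,Mw\rangle\qquad\text{whenever }0\preceq M\preceq K_s .\tag{7}$$

## D Proofs for Inpainting with the Limiting CNTK

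**The function space.** By Lemma 4, $K(x,y)=b^{-2}\sum_\omega\Lambda(\omega)e^{\mathrm i\omega\cdot(F(x)-F(y))}$, where
$$\Lambda(\omega)=\sum_{k\ge0}c_k\hat T_k(\omega_1)\hat T_k(\omega_2).$$
Let $P\le Q$ be the numbers $\langle\omega_1\rangle,\langle\omega_2\rangle$ in increasing order. By (6),
$$\Lambda(\omega)\le\frac C{Q^2}\sum_{k\ge1}\frac{k^{1/2}}{k^2+P^2}\le CP^{-1/2}Q^{-2}.$$
For a large constant $k_0$, the terms with $k_0P\le k\le2k_0P$ give a matching lower bound. Thus $\Lambda\asymp1/W$. Since $F$ is a homeomorphism, this proves the first statement of Theorem 3.

**Lemma 7.** *If $\liminf\|f_s\|_s=R<\infty$, then a subsequence of $(f_s)$ converges uniformly to some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le R$.*

*Proof.* We have $|f_s|\le\|f_s\|_s$ and $|f_s(x)-f_s(y)|^2\le2\|f_s\|_s^2(1-K_s(x,y))$. By Theorem 1 and the Arzelà–Ascoli argument, a subsequence with norms tending to $R$ converges uniformly to a continuous function $f$. The kernels $\|f_s\|_s^2K_s-f_s\otimes f_s$ are positive semidefinite. Hence so is $R^2K-f\otimes f$, which is equivalent to the claim. ∎

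**Lemma 8.** *If $g\in C^\infty(\mathbb T^2)$, then $\|g\circ F_s\|_s\to\|g\circ F\|_{\mathcal H}$.*

*Proof.* Put $e_\omega=e_{\omega_1}\otimes e_{\omega_2}$ and $w_\omega=(\mu\otimes\mu)e_\omega$. Let $\Lambda_s(\omega)=\mathbb E[\hat T_n(\omega_1)\hat T_n(\omega_2);\mathrm{good}]$. By Lemma 4, $\Lambda_s(\omega)\to\Lambda(\omega)$. Keeping one fixed $n\ge2$ with $c_n>0$ gives $\Lambda_s(\omega)\ge c(1+|\omega|)^{-4}$.

For $|\omega|\le s$, Lemmas 5 and 6 and Eq. (7) give
$$\|K^{\rm good}w_\omega-\Lambda_s(\omega)e_\omega\|_s\le s^{-90},\qquad\|K^{\rm good}w_\omega\|_s\le b^2,\qquad\|K^{\rm bad}w_\omega\|_s^2\le b^4\,\mathbb P(\mathrm{bad}).$$
Hence $\|e_\omega\|_s\le C(1+|\omega|)^5$ for $|\omega|\le s$. For $|\omega|>s$, Lemma 5 gives the same bound directly.

For fixed $\omega$, the three estimates also give $\|e_\omega-K_sw_\omega/\Lambda(\omega)\|_s\to0$. Therefore
$$\langle e_\omega,e_{\omega'}\rangle_s=\frac1{\Lambda(\omega)}\sum_xw_\omega(x)\overline{e_{\omega'}(x)}+o(1)\ \longrightarrow\ \frac{b^2}{\Lambda(\omega)}\mathbf 1_{\omega=\omega'} .$$
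This is the corresponding inner product in $\mathcal H$. Expand $g$ in its Fourier series and apply dominated convergence. ∎

**Proof of Theorem 3(a,b).** Part (a) is Lemma 8.

For (b), suppose that $Y=g\circ F$ is Lipschitz and $g\in\mathcal G$. Fix $\omega_2$, and put $G(u)=\int g(u,u')e^{-\mathrm i\omega_2u'}du'$. Then $G\in H^1(\mathbb T)$, so $d(G\circ F)$ is absolutely continuous with respect to $dF$. On the other hand,
$$G(F(x_1))=\int Y(x_1,x_2)e^{-\mathrm i\omega_2F(x_2)}\,dF(x_2)$$
is Lipschitz in $x_1$. Since $dF$ is singular, $G$ is constant.

This holds for every $\omega_2$, so $g$ does not depend on its first argument. By symmetry, $g$ is constant. Thus a nonconstant Lipschitz $Y$ lies outside $\mathcal H$, and Lemma 7 gives $\|Y\|_s\to\infty$. ∎

**Proof of Theorem 4(a).** Let $U=F(\Omega)$. We first note that $C_c^\infty(U)$ is dense among the elements of $\mathcal G$ that vanish outside $U$. Multiplication by a smooth function is bounded on $\mathcal G$, since $W(\omega+\omega')\le CW(\omega)(1+|\omega'|)^{5/2}$. Translation is strongly continuous on $\mathcal G$. Near each boundary point, $U$ is a quadrant or one side of the graph of a continuous function over a coordinate axis. So we can localize by a partition of unity, translate each piece slightly into $U$, and mollify.

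Let $f_*$ be the minimizer in the statement. For $\psi\in C_c^\infty(U)$ and large $s$, the image $(g+\psi)\circ F_s$ fits the observations, because $F_s\to F$ uniformly. By Lemma 8 and density,
$$\limsup\|\hat Y\|_s\le\inf_\psi\|(g+\psi)\circ F\|_{\mathcal H}=\|f_*\|_{\mathcal H}.$$
By Lemma 7, every subsequence of the imputations has a further subsequence with a uniform limit of norm at most $\|f_*\|_{\mathcal H}$. This limit equals $g\circ F$ outside $\Omega$, since $\Omega^c$ is the closure of its interior. By uniqueness of the minimizer, it equals $f_*$. ∎

**Proof of Theorem 4(b).** Comparison with $f=0$ bounds the norms of the discrete minimizers. By Lemma 7, we can pass to subsequential limits in their normal equations. This gives
$$\zeta f(x)=\int_SK(x,y)\big(Y(y)-f(y)\big)\,dy.\tag{8}$$
This is the normal equation for $f_\zeta$. Its bounded solution is unique, because $K$ is positive semidefinite. Convergence follows.

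Let $D(x,y)$ be as in Appendix B. Since $\Psi$ and $T$ are Lipschitz,
$$|K(x,y)-K(x',y)|\le C\,|F(x)-F(x')|\,D(x,y)^{-1/2}.$$
Lemma 2(a) gives $D(x,y)\ge c|x_1-y_1|^{\log_23}$. Since $\frac12\log_23<1$, integrating in (8) shows that $|f_\zeta(x)-f_\zeta(x')|\le C|F(x)-F(x')|$. In the odd case, $\nabla f_\zeta$ therefore vanishes wherever $F'(x_1)=F'(x_2)=0$, which is almost everywhere.

Finally, suppose $f_\zeta$ is constant. Since $\Lambda>0$, Eq. (8) forces the measure $\mathbf 1_S(Y-f_\zeta)\,dy$ to be a multiple of $dF\otimes dF$. In the odd case, it must then vanish. So $f_\zeta=0$ by (8), and $Y=0$ almost everywhere on $S$. ∎

## E Proof of Edge Continuation

Put $\mu_*=\mu_{i_0}$, so that $\mu_*\le(2/3)^s$. Let $p_\tau=\mathbb P(\text{gap }i_0\text{ is cut}\mid\tau)$, so that $p_\tau\le n\mu_*$. Write $\mu_J=\mu\mathbf 1_J$.

The main difficulty is that $\mu_*$ is exponentially small, while bad trees can have very many leaves. The following lemma controls their contribution.

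**Lemma 9.** *Uniformly in $i_0$ and $J$,*
$$\mathbb E\big[p_\tau\langle\mu,A_\tau\mu\rangle;\mathrm{bad}\big]=o(\mu_*),\qquad\mathbb E\big[p_\tau\langle\mu_J,A_\tau\mu_J\rangle\big]\le\mu_*\big(C\delta^{3/2}+o(1)\big).$$

*Proof.* For rows $j\ne j'$, let $k(j,j')$ be the least $k\ge0$ such that their cyclic distance is at least $2^{s-k}$. Put $k(j,j)=s$.

*Step 1: a pointwise bound.* We claim that
$$\mathbb E[p_\tau A_\tau(j,j')]\le C3^{k/2}\mu_*,\qquad k=k(j,j').\tag{9}$$
By Lemma 3, the left side is $K_s(P)-K_s(Q)$ for the pairs of pixels
$$P=((i_0,j),(i_0,j')),\qquad Q=((i_0,j),(i_0+1,j')).$$
Trace both pairs back with common offsets, and let $P',Q'$ be their positions at a given layer. Put
$$\Delta_\Sigma=\mathbb E|\Sigma(P')-\Sigma(Q')|,\qquad\Delta_\Theta=\mathbb E|\Theta(P')-\Theta(Q')|.$$
At the bottleneck, $P'\ne Q'$ with probability $\mu_*$. So there $\Delta_\Sigma\le\varepsilon\mu_*$ and $\Delta_\Theta\le CL\mu_*$. Linear layers increase neither quantity. Since $\check\phi$ is 1-Lipschitz, $\Delta_\Sigma\le\varepsilon\mu_*$ at every layer.

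Consider the input of an activation in stage $l$, and suppose $P'\ne Q'$. If $l\le k$, the two columns of $Q'$ have different traces with probability at least $3^{-l}$. If $l>k$, its two rows are at least $2^{l-k}$ apart, and have different traces with probability at least $3^{-k}$. Both statements follow from Lemma 2(a). Thus $1-\kappa(Q')\ge3^{-k}$, and (4) gives $1-\Sigma(Q')\ge c\varepsilon3^{-k}$.

Since $\check\phi'(z)$ is a Lipschitz function of $\sqrt{1-z}$ on $[0,1]$,
$$|\check\phi'(\Sigma(P'))-\check\phi'(\Sigma(Q'))|\le C3^{k/2}\varepsilon^{-1/2}\,|\Sigma(P')-\Sigma(Q')| .$$
As $\Theta=O(L)$, each activation increases $\Delta_\Theta$ by at most
$$\varepsilon\mu_*+CL3^{k/2}\varepsilon^{1/2}\mu_*\le C3^{k/2}\mu_* .$$
Summing over the $rs$ activations and normalizing proves (9).

*Step 2: nearby rows.* Fix $k_0$. By Lemma 2(b), the pairs with $k(j,j')=k$ have $\mu\otimes\mu$-mass at most $C(5/9)^k$. By (9), the pairs with $k(j,j')>k_0$ contribute at most
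$$C\mu_*\sum_{k>k_0}\big(5\sqrt3/9\big)^k$$
to the first expectation in the lemma. Note that $5\sqrt3/9<1$.

*Step 3: distant rows.* Suppose $k(j,j')\le k_0<s$. Let $n_0$ be the number of vertices of $\tau$ at level $rk_0$, and choose one leaf below each. Given their later digits, these leaves separate $j$ from $j'$ independently, each with probability at least $3^{-k_0}$. Hence $A_\tau(j,j')\le(1-3^{-k_0})^{n_0}$.

A leaf can cut gap $i_0$ only if $2^s\xi_s\equiv-(i_0+1)$ modulo $2^{s-k_0}$. This event depends only on the path from the root to the leaf's ancestor at level $rk_0$. By Lemma 2(a), it has probability at most $3^{k_0}\mu_*$. Thus $p_\tau\le n_03^{k_0}\mu_*$, and so $p_\tau A_\tau(j,j')\le9^{k_0}\mu_*$ for every tree.

These pairs contribute at most $b^29^{k_0}\mu_*\mathbb P(\mathrm{bad})$. Letting $s\to\infty$ and then $k_0\to\infty$ proves the first estimate.

*Step 4: good trees.* For a good tree with $n\ge1$, Lemma 6 gives $A_\tau\mu\le3/n$ entrywise. Hence
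$$p_\tau\langle\mu_J,A_\tau\mu_J\rangle\le n\mu_*\min(\delta^2,3\delta/n)=\mu_*\delta\min(n\delta,3).$$
By Lemma 4, $\mathbb E\min(n\delta,3)\le C\sqrt\delta+o(1)$. Bad trees are covered by the first estimate, since $A_\tau$ has nonnegative entries. ∎

**Proof of Theorem 5.** Let $d_i$ be the vector with $\langle d_i,f\rangle=f(i+1)-f(i)$. Let $i_k=i_0+k2^s$ for $0\le k<b$. These $b$ gaps are always cut together, and $\langle d_{i_k},A_\tau d_{i_k}\rangle=2p_\tau$.

The cuts divide the columns into arcs, which we call cells. For $i\ne j$, the number $-\langle d_j,A_\tau d_i\rangle$ is the expected number of cells bounded by gaps $i$ and $j$.

*Step 1: representing the edge.* Let $B=\mathbb E[\hat T_n(0)A_\tau;\mathrm{good}]$. Let $G$ be the $b\times b$ matrix with entries $\mu_*^{-1}\langle d_{i_k},Bd_{i_l}\rangle$. Every tree makes a positive semidefinite contribution to $G$.

Fix $n\ge2$ with $c_n>0$, and consider a good tree with $n$ leaves. Then $p_\tau\ge\mu_*$. A cell can be bounded by two distinct gaps $i_k,i_l$ only if all leaves cut $i_0$, which has probability at most $\eta\mu_*$. By Lemma 4, it follows that $G\succeq cI$.

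Put $z=G^{-1}(1,0,\dots,0)^\top$ and $w=\mu_*^{-1}\sum_kz_kd_{i_k}$. Then $|z|\le C$, and $Bw$ has increment $1$ at $i_0$ and increment $0$ at the other gaps $i_k$.

For any other gap $j$ and any good tree, let $\nu_j$ be the probability, given $\tau$, that both $i_0$ and $j$ are cut. This requires two different leaves, so $\nu_j\le n^2\eta\mu_j$. There are at most $bn$ cuts, so $\sum_j\nu_j\le bn^2\mu_*$. Since $|\langle d_j,A_\tau w\rangle|\le C\nu_j/\mu_*$,
$$\sum_{j\notin\{i_k\}}\frac{\langle d_j,A_\tau w\rangle^2}{\mu_j}\le\frac{Cs^4\eta}{\mu_*}.$$
Also $\|A_\tau w\|_\infty\le Cp_\tau/\mu_*\le Cs$. Hence $\|A_\tau w\|_V\le Cs\mu_*^{-1/2}$. Averaging over good trees, and using Lemma 2(c) for the small increments of $\sigma$, we obtain
$$\|\sigma-Bw\|_V\le C\big(s+(9/8)^{s/2}+s^2\eta^{1/2}\mu_*^{-1/2}\big).$$

*Step 2: representing the image.* With $g$ sampled at the pixels,
$$Y-K_s(w\otimes\mu)=g+(\sigma-Bw)\otimes\mathbf 1-\mathbb E\big[A_\tau w\otimes(A_\tau\mu-\hat T_n(0)\mathbf 1);\mathrm{good}\big]-K^{\rm bad}(w\otimes\mu).$$
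We show that each term on the right has $\|\cdot\|_s$-norm $o(\mu_*^{-1/2})$.

For the first term, Lemma 2(c) bounds the $V$-norm of $i\mapsto e^{\mathrm i\omega i/2^s}$ by $C\langle\omega\rangle(9/8)^{s/2}$. Expanding $g$ in its Fourier series and applying Lemma 5 gives $\|g\|_s\le Cs^{5/2}(9/8)^s$. This suffices, because $\mu_*^{-1/2}\ge(3/2)^{s/2}$ and $9/8<\sqrt{3/2}$.

The second term is controlled by Step 1 and Lemma 5. The third is controlled by Step 1 and Lemmas 5 and 6.

For the fourth, every tree satisfies
$$\langle w,A_\tau w\rangle\le Cp_\tau/\mu_*^2,\tag{10}$$
so Eq. (7) and Lemma 9 apply. We conclude that $\|Y-K_s(w\otimes\mu)\|_s=o(\mu_*^{-1/2})$.

*Step 3: the interpolation error.* The imputation $\hat Y$ is the orthogonal projection of $Y$ onto the vectors $K_sv$ with $v$ supported on observed pixels. The vector $v=w\otimes(\mu-\mu_J)$ has such a support. Hence the error $E=Y-\hat Y$ satisfies
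$$\|E\|_s\le\|K_s(w\otimes\mu_J)\|_s+o(\mu_*^{-1/2}).$$
By (10) and Lemma 9, $\|E\|_s^2\le\mu_*^{-1}(C\delta^{3/2}+o(1))$.

Let $\chi_j$ be the sign of $E(i_0+1,j)-E(i_0,j)$. By Cauchy–Schwarz in the RKHS, and since $A_\tau$ has nonnegative entries,
$$\sum_{j\in J}\mu_j\,|E(i_0+1,j)-E(i_0,j)|=\langle E,\,d_{i_0}\otimes\chi\mu_J\rangle\le\|E\|_s\Big(2\,\mathbb E\big[p_\tau\langle\mu_J,A_\tau\mu_J\rangle\big]\Big)^{1/2}.$$
By Lemma 9, the right side is at most $C\delta^{3/2}+o(1)$. The image enters only through the term $o(1)$. Finally, $Y(i_0+1,j)-Y(i_0,j)=1+O(2^{-s})$, which completes the proof. ∎
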